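# An Elementary Proof of the Min-Plus Donsker Theorem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In the decision calculus of Akian, Quadrat and Viot [3], costs take the place of probabilities and infima take the place of integrals. Sections 3 to 8 of that paper lead to an analogue of Donsker's theorem [3, Theorem 8.3], which we take as its main result. Let $1<p<\infty$, and let the steps of a real walk have a common l.s.c. cost whose convex hull is equivalent to $|u/\sigma|^p/p$ at the origin. Under an additional growth condition, the theorem says that the rescaled walk converges weakly to the $p$-Brownian decision process. The proof in [3] uses a theory of tightness, a compactness theorem for cost measures, a central limit theorem and the identification of a cost measure from its marginals.

We give a direct proof. A step of the walk can be replaced by a Brownian step, and conversely, with a controlled error and no increase in cost. Summing the errors, each path of bounded cost on one side is uniformly close to a path on the other side which costs no more. Weak convergence follows from its definition.

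The only tools are Hölder's inequality, Ascoli's theorem and the position of a convex function relative to its chords. No result of [3] is used. The cost may be nonconvex and may take the value $+\infty$. The growth condition turns out to be unnecessary, and the central limit theorem for real steps becomes a corollary.

Earlier work and the origin of the ideas are discussed in the closing Notes and Comments.

## 2 Decision Variables and Polygonal Paths

Throughout, $1<p<\infty$, $1/p+1/p'=1$ and $M(u)=|u|^p/p$. We write $\mathbb{R}_{\min}$ for $\mathbb{R}\cup\{+\infty\}$ and $\|\cdot\|$ for the uniform norm on $\mathcal{C}([0,1])$. We first recall the notions of [3] needed to state the theorem.

**Definition 2.1.** A *cost density* on a metric space $E$ is a function $c:E\to[0,+\infty]$ with infimum $0$. A *decision variable* $X$ with values in $E$ has density $c$ if the cost $\mathbb{K}_X(G)$ of the decision $X\in G$ equals $\inf_G c$ for each open set $G$. For $f:E\to\mathbb{R}_{\min}$ continuous and bounded below, put
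$$\mathbb{K}_X(f)=\inf_E\,(f+c).$$
We say that $X_n$ *converges weakly* to $X$, and write $X_n\xrightarrow{\mathrm w}X$, if $\mathbb{K}_{X_n}(f)\to\mathbb{K}_X(f)$ for all such $f$.

Note that $\mathbb{K}_X(f)=\inf_{t\in\mathbb{R}}\big(t+\mathbb{K}_X(\{f<t\})\big)$. Hence this number does not depend on the choice of the density, and $\mathbb{K}_{T(X)}(f)=\mathbb{K}_X(f\circ T)$ for any continuous map $T$.

**Definition 2.2.** Let $c$ be a lower semicontinuous (l.s.c.) cost density on $\mathbb{R}$, and let $h$ be its greatest l.s.c. convex minorant, so that $0\le h\le c$.

1. Real decision variables $X_1,X_2,\dots$ are *independent and identically costed* (i.i.c.) with cost $c$ if the sequence has density $\sum_i c(x_i)$ on $\mathbb{R}^{\mathbb{N}}$.
2. They are *centered with sensitivity $\sigma>0$ of order $p$* if $0$ is the unique minimum point of $h$ and
$$h(u)=M(u/\sigma)+o(|u|^p)\quad\text{as } u\to0. \tag{2.1}$$

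**Definition 2.3.** The *$p$-Brownian decision process* $B^p$ on $[0,1]$, started at $0$, is the decision variable with values in $\mathcal{C}([0,1])$ and density
$$I(z)=\begin{cases}\int_0^1M(z'(t))\,dt&\text{if $z$ is absolutely continuous and } z(0)=0,\\ +\infty&\text{otherwise.}\end{cases}$$

For $x\in\mathbb{R}^n$, let $P_nx$ be the path which is affine on each interval $[\frac{i-1}{n},\frac in]$ and satisfies
$$(P_nx)(i/n)=n^{-1/p'}(x_1+\dots+x_i),\qquad 0\le i\le n .$$
The map $P_n$ is linear, and by Hölder's inequality
$$\|P_nx\|\le n^{-1/p'}\sum_i|x_i|\le\Big(\sum_i|x_i|^p\Big)^{1/p}. \tag{2.2}$$
The slope of $P_ny$ on the $i$-th interval is $n^{1/p}y_i$, so
$$I(P_ny)=\sum_iM(y_i). \tag{2.3}$$

**Lemma 2.4.** *Let $0<r<\infty$. The set $\{I\le r\}$ is relatively compact in $\mathcal{C}([0,1])$. For each $z$ in this set and each $n$, there is $y\in\mathbb{R}^n$ such that*
$$\sum_iM(y_i)\le I(z),\qquad \|z-P_ny\|\le(pr)^{1/p}n^{-1/p'} .$$

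*Proof.* If $I(z)\le r$ and $s<t$, Hölder's inequality gives
$$|z(t)-z(s)|\le(t-s)^{1/p'}\Big(\int_s^t|z'|^p\Big)^{1/p}\le(pr)^{1/p}(t-s)^{1/p'}. \tag{2.4}$$
Since $z(0)=0$, Ascoli's theorem gives the first assertion.

Put $y_i=n^{1/p'}\big(z(\frac in)-z(\frac{i-1}n)\big)$. The first inequality of (2.4) gives $M(y_i)\le\int_{(i-1)/n}^{i/n}M(z')$, which we sum over $i$. Finally, $(P_ny)(t)$ is a convex combination of the values of $z$ at two points within $1/n$ of $t$, so (2.4) gives the bound on $\|z-P_ny\|$. □

## 3 Replacement of Steps and Paths

In this section $c$ is an l.s.c. cost density on $\mathbb{R}$ satisfying (2.1) with $\sigma=1$.

**Lemma 3.1.** *We have $c(0)=0$. For each $\varepsilon\in(0,1)$ there is a finite constant $C$ with the following two properties.*

1. *For each $x\in\mathbb{R}$ with $c(x)<+\infty$, there is $y\in\mathbb{R}$ such that*
$$M(y)\le c(x),\qquad |x-y|\le\varepsilon|y|+C\,c(x).$$
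2. *For each $y\in\mathbb{R}$, there is $x\in\mathbb{R}$ such that*
$$c(x)\le M(y),\qquad |x-y|\le\varepsilon|y|+C\,M(y).$$

*Proof.* For fixed $\lambda>0$, the ratio $h(\lambda u)/M(u)$ tends to $\lambda^p$ as $u\to0$. The function $\lambda\mapsto\lambda^p$ is strictly increasing and strictly convex. Hence there is $\delta>0$ such that for $0<|u|\le\delta$, with $a=(1-\varepsilon)u$ and $b=(1-\varepsilon/2)u$,
$$M\Big(\frac u{1+\varepsilon}\Big)\le h(u),\qquad \max(h(a),h(b))\le M(u),\qquad h\Big(\frac{a+b}2\Big)<\frac{h(a)+h(b)}2 . \tag{3.1}$$

*Small steps.* If $0<|x|\le\delta$, property 1 holds with $y=x/(1+\varepsilon)$, by the first inequality of (3.1) and $h\le c$.

For property 2 with $0<|y|\le\delta$, take $u=y$ and let $\ell$ be the affine function equal to $h$ at $a$ and $b$. By (3.1), $\ell$ exceeds $h$ at $(a+b)/2$. Since every affine minorant of $c$ is a minorant of $h$, there must be a point $x$ with $c(x)<\ell(x)$. Outside the segment joining $a$ and $b$, convexity gives $\ell\le h\le c$. So $x$ lies in this segment, and therefore
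$$|x-y|\le\varepsilon|y|,\qquad c(x)<\ell(x)\le\max(h(a),h(b))\le M(y).$$
Letting $y\to0$ and using the lower semicontinuity of $c$, we also get $c(0)=0$, hence $h(0)=0$.

*Remaining steps.* A step which is zero, or larger than $\delta$ in modulus, is replaced by $0$, which has zero cost for both $c$ and $M$. It remains to bound the error. The functions $h$ and $M$ are convex, zero at $0$ and positive at $\pm\delta$. Thus $h(u)/|u|$ and $M(u)/|u|$ are bounded below on $\{|u|>\delta\}$ by a positive constant $1/C$. On this set, and trivially at $u=0$, we have $|u|\le C\,c(u)$ and $|u|\le C\,M(u)$, as required. □

For $x\in\mathbb{R}^n$, put $J_n(x)=\sum_{i=1}^nc(x_i)$.

**Proposition 3.2.** *Let $r$ and $\eta$ be positive reals. The following holds for all sufficiently large $n$.*

1. *For each $x\in\mathbb{R}^n$ with $J_n(x)\le r$, there is a path $z$ with $I(z)\le J_n(x)$ and $\|z-P_nx\|\le\eta$.*
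2. *For each path $z$ with $I(z)\le r$, there is $x\in\mathbb{R}^n$ with $J_n(x)\le I(z)$ and $\|z-P_nx\|\le\eta$.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $\varepsilon(pr)^{1/p}<\eta$, and take $C$ from Lemma 3.1.

In case 1, apply the first property of Lemma 3.1 to each $x_i$ to obtain $y_i$, and put $z=P_ny$. By (2.3), $I(z)=\sum M(y_i)\le J_n(x)$.

In case 2, take $y$ from Lemma 2.4 and apply the second property of Lemma 3.1 to each $y_i$ to obtain $x_i$. Then $J_n(x)\le\sum M(y_i)\le I(z)$.

In both cases $\sum|y_i|^p\le pr$ and $\sum|x_i-y_i|\le\varepsilon\sum|y_i|+Cr$. By (2.2),
$$\|z-P_nx\|\le\|z-P_ny\|+n^{-1/p'}\sum_i|x_i-y_i|\le\varepsilon(pr)^{1/p}+\big((pr)^{1/p}+Cr\big)\,n^{-1/p'} .$$
The right-hand side does not depend on $x$ or $z$, and it is less than $\eta$ for large $n$. □

## 4 Brownian Approximation

**Theorem 4.1.** *Let $1<p<\infty$. Let $X_1,X_2,\dots$ be i.i.c. real decision variables, centered with sensitivity $\sigma>0$ of order $p$. Put $S_i=X_1+\dots+X_i$ and*
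$$Z_n(t)=\frac{S_{[nt]}+(nt-[nt])X_{[nt]+1}}{\sigma\,n^{1/p'}},\qquad 0\le t\le1 .$$
*Then $Z_n\xrightarrow{\mathrm w}B^p$ in $\mathcal{C}([0,1])$.*

*Proof.* Dividing the $X_i$ by $\sigma$, we may assume $\sigma=1$. Then $Z_n=P_n(X_1,\dots,X_n)$, and the later steps can be taken equal to $0$ at no cost. So we must show that, for $f:\mathcal{C}([0,1])\to\mathbb{R}_{\min}$ continuous and bounded below,
$$v_n(f)=\inf_{x\in\mathbb{R}^n}\big(f(P_nx)+J_n(x)\big)\quad\text{tends to}\quad v(f)=\inf_z\big(f(z)+I(z)\big).$$
Adding a constant, we may assume $f\ge0$. Since $J_n$ and $I$ have infimum $0$, we have $v_n(\min(f,r))=\min(v_n(f),r)$ for every real $r>0$, and likewise for $v$. It therefore suffices to treat the case $0\le f\le r$.

The zero vector and the zero path show that both infima are then at most $r$. They may thus be restricted to $\{J_n\le r\}$ and $\{I\le r\}$ respectively.

Let $\gamma>0$. There is $\eta>0$ such that
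$$|f(w)-f(z)|\le\gamma\quad\text{whenever } I(z)\le r \text{ and } \|w-z\|\le\eta .$$
Otherwise there would be pairs $(z_k,w_k)$ violating this with $\|w_k-z_k\|\to0$. By Lemma 2.4, $z_k$ and $w_k$ would have a common limit along a subsequence, and $f$ would be discontinuous there.

For large $n$, the first part of Proposition 3.2 now gives $v(f)\le v_n(f)+\gamma$, and the second gives $v_n(f)\le v(f)+\gamma$. □

**Corollary 4.2** (Central limit theorem). *Under the assumptions of Theorem 4.1, $S_n/(\sigma n^{1/p'})$ converges weakly to a real decision variable with density $M$.*

*Proof.* Apply the theorem to functions of $z(1)$. The least value of $I(z)$ subject to $z(1)=u$ is $M(u)$, by (2.4) and the choice $z(t)=tu$. □

**Remark 4.3.** Theorem 8.3 of [3] is Theorem 4.1 with the further assumption $X_1\in\mathbb{L}^p$. This means that $c(u)\ge M(u/\tau)$ for some $\tau>0$ and all $u$.

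The restriction $p>1$ is implicit in [3], whose proof invokes it through Theorem 7.6, and it cannot be dropped. For $p=1$, where $n^{1/p'}=1$, let $c(u)=|u|$ on $\mathbb{Z}$ and $c=+\infty$ elsewhere. Then $h=M$ and $X_1\in\mathbb{L}^1$, but $f(z)=|2z(1)-1|$ gives $v_n(f)=1$ and $v(f)=1/2$.

**Example 4.4.** Theorem 4.1 applies to the following two costs, with $\sigma=1$.

1. Let $c(u)=u-\log(1+u)$ for $u>-1$ and $c=+\infty$ elsewhere. This is the Cramér transform of the centered exponential law. It satisfies (2.1) with $p=2$. Since it grows linearly at $+\infty$, it is not covered by [3, Theorem 8.3].
2. Let $c=M$ on $\{0\}\cup\{\pm1/k: k=1,2,\dots\}$ and $c=+\infty$ elsewhere. For $\frac1{k+1}\le|u|\le\frac1k$ we have $M(u)\le h(u)\le M(1/k)$, so (2.1) holds. Here almost every step has infinite cost, which shows why small steps must also be moved in Lemma 3.1.

**Notes and Comments.** The theorem, with the assumption $X_1\in\mathbb{L}^p$, is due to Akian, Quadrat and Viot [3]. They credit Maslov [9] with a weaker result for $p=2$ and Dudnikov and Samborski [6] with a version in discretized space. They cite Quadrat [10] for the central limit theorem with $p=2$.

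The proof in [3] is the only earlier proof of the full statement known to us. In the numbering of that paper, it has three parts.

- Tightness comes from the $\mathbb{L}^p$ calculus and a Chebyshev inequality (Theorems 3.2, 3.3 and 8.1).
- The reduction to finite dimensional marginals rests on the portmanteau and compactness theorems (Theorems 5.2, 5.4, 5.6 and 8.2).
- The convergence of the marginals uses Proposition 5.9, Theorem 5.10 (for which [3] refers to Akian [1]) and the central limit theorem. For nonconvex costs, the latter is drawn from a Gärtner–Ellis type statement, Proposition 6.8, later generalized in [2].

These general results are bypassed here, not reproved. The one compactness argument that we retain, Ascoli's theorem, is also used in [3].

The theorem can also be read as a passage from discrete to continuous energies, a subject treated by Γ-convergence in [4, 5]. In their usual form those results assume power growth bounds on the energy, which the costs of Example 4.4 do not satisfy. They also rely on weak lower semicontinuity and relaxation in Sobolev spaces, neither of which is needed above.

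Several ingredients are classical. Lemma 2.4 is the standard polygonal approximation of paths of finite energy. Exchanging steps one at a time, with the large ones treated separately, recalls Lindeberg's method [8]. Comparing a family of paths with a level set of the action, in both directions, is the point of view of Strassen [11] and of Freidlin and Wentzell [7]. The chord argument is an approximate, local form of the known principle that an l.s.c. function meets its convex hull where the hull is strictly convex. That principle underlies the Gärtner–Ellis theorem, as noted in [3, Section 6] and [2]. The contribution of this note is the two-sided replacement without increase of cost (Lemma 3.1), and the observation that it yields the whole theorem, without the $\mathbb{L}^p$ assumption.

## References

[1] Akian, M.: Theory of cost measures: convergence of decision variables. INRIA Report **2611** (1995).

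[2] Akian, M., Gaubert, S., Kolokoltsov, V.: Solutions of max-plus linear equations and large deviations. CDC-ECC'05, arXiv:math/0509279 (2005).

[3] Akian, M., Quadrat, J.P., Viot, M.: Duality between probability and optimization, in Idempotency (J. Gunawardena, ed.). Cambridge University Press (1998).

[4] Braides, A.: Γ-convergence for beginners. Oxford University Press (2002).

[5] Braides, A., Gelli, M.S., Sigalotti, M.: The passage from non-convex discrete systems to variational problems in Sobolev spaces: the one-dimensional case. Proc. Steklov Inst. Math. **236** (2002) 395–414.

[6] Dudnikov, P.I., Samborski, S.: Networks methods for endomorphisms of semimodules over min-plus algebras, in 11th Inter. Conf. on Analysis and Optimization of Systems. L.N. in Control and Inf. Sc. **199**, Springer-Verlag (1994).

[7] Freidlin, M.I., Wentzell, A.D.: Random perturbations of dynamical systems. Springer-Verlag (1984).

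[8] Lindeberg, J.W.: Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. Math. Z. **15** (1922) 211–225.

[9] Maslov, V.: Méthodes opératorielles. Éditions MIR, Moscow (1987).

[10] Quadrat, J.P.: Théorèmes asymptotiques en programmation dynamique. C. R. Acad. Sci. Paris **311** (1990) 745–748.

[11] Strassen, V.: An invariance principle for the law of the iterated logarithm. Z. Wahrsch. Verw. Gebiete **3** (1964) 211–226.
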